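# When Is Iterative Data Smoothing Pessimistic? A Sharp Condition for Avoiding Reward Overoptimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Data Smoothing (IDS) trains a reward model while moving the preference labels toward the model's predictions. It was proposed as a substitute for pessimism in reinforcement learning from human feedback (RLHF), without a guarantee for the resulting policy. We determine when such a guarantee holds for overparameterized linear reward models. Suppose that only the optimal responses are well covered. Then IDS followed by ordinary KL-regularized policy learning has polynomial sample complexity if and only if the simplex formed by the features has no obtuse dihedral angle. Tabular and prefix-additive models satisfy this condition. In the tabular case the suboptimality is of order $n^{-1/3}$ for any number of responses, and this rate is sharp up to logarithms. On a single prompt, tuning the step size from the data gives the minimax rate $n^{-1/2}$ up to a logarithm. Early stopping has no comparable guarantee. We construct a tabular problem on which every checkpoint of gradient descent, at every KL coefficient, has suboptimality at least of order $(\log n)^{-6}$.

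## 1 Introduction

RLHF fits a reward model to comparisons and then optimizes a policy against it. The policy can exploit errors in the model, so that the proxy reward rises while the true reward falls (Gao et al., 2023). The standard theoretical remedy is pessimism, which allows the learner to compete with any policy that the data cover well.

Zhu, Jordan and Jiao (2024) proposed IDS as a way to obtain this effect without confidence intervals. Their reasoning is that rarely compared responses keep rewards near the initialization. They support it with an analysis of one pair of arms, and with experiments in which IDS yields better policies than the early-stopped maximum likelihood estimator (MLE). However, a reward near the initialization need not be an underestimate, and it can move when parameters are shared. This leaves two questions:

- **Pessimism:** For which reward models does IDS prevent overoptimization when only the optimal responses are covered?
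- **Early stopping:** Stopping early also keeps rare responses near the initialization. Does IDS achieve anything that the best checkpoint does not?

### 1.1 Main Results

Our main finding is that the first question is decided by the **dihedral angles of the feature simplex**. In a tabular model, the limit of IDS satisfies

$$\hat r(a)=\gamma\,\big(\text{observed wins of }a-\text{predicted wins of }a\big)$$

for a constant $\gamma>0$. The responses with high fitted reward are therefore those whose record the model underrates.

Sharing parameters can destroy this property. Take three responses whose features form a triangle with an obtuse angle at the second. If the data only show the second beating the first, then the third is ranked highest without ever being observed. We show that the higher-dimensional version of this example is the only obstruction.

The table summarizes our bounds for $n$ comparisons, when the optimal responses have constant probability. The last row answers the second question.

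| Reward learning | Reward model | Worst-case suboptimality |
|---|---|---|
| IDS, parameters fixed in advance | any non-obtuse model | $O(n^{-1/3})$ (Corollary 3.3) |
| IDS, parameters fixed in advance | tabular, any size | $\tilde\Theta(n^{-1/3})$ (Corollary 3.3, Theorem 4.1) |
| IDS, self-tuned | tabular, one prompt | $\tilde O(n^{-1/2})$ (Theorem 3.5) |
| IDS, best parameters in hindsight | any obtuse model | $\Omega(1/\log n)$ (Theorem 4.2) |
| Gradient descent, best checkpoint in hindsight | tabular | $\Omega(1/\log^6 n)$ (Theorem 4.3) |

### 1.2 Related Work

**Pessimism in RLHF.** The MLE can fail under single-policy coverage, even with KL regularization (Zhu et al., 2023; Huang et al., 2024). The guarantees we know of add a pessimistic component to the method. Examples are a confidence set (Zhu et al., 2023), a supervised loss (Liu et al., 2024), a $\chi^2$ penalty (Huang et al., 2024) and an ensemble (Barla et al., 2026). For one prompt, $K$ responses and coverage coefficient $C^\star$, the last two give $\tilde O(\sqrt{C^\star K/n})$ and $\tilde O(\sqrt{C^\star K^2/n})$. They apply in settings that we do not cover. In ours, Theorem 3.5 removes the dependence on $K$ and matches the rate of explicit lower confidence bounds in bandits with numerical rewards (Rashidinejad et al., 2021).

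**Label updates and early stopping.** The moving-average label update also appears in self-adaptive training (Huang et al., 2021). For the squared loss, Hu et al. (2020) relate trainable label corrections to kernel ridge regression, and Lemma 2.1 is an identity of the same kind. In least-squares prediction, early stopping is known to be at least as good as ridge regularization up to constants (Ali et al., 2019; Wu et al., 2025). For policy learning we find an exponential gap in the opposite direction.

**Maximum principles and stability.** The correspondence between non-obtuse simplices and graph Laplacians is due to Fiedler (see Fiedler, 2011). The same angle condition gives the discrete maximum principle for finite elements (Ciarlet and Raviart, 1973). We combine it with algorithmic stability (Bousquet and Elisseeff, 2002; Bousquet et al., 2020). Smith and Winkler (2006) show that Bayesian shrinkage removes the optimizer's curse on average over a correct prior. Our bounds hold for each instance.

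## 2 Formulation

**Notations.** Let $\sigma(x)=1/(1+e^{-x})$ and assume $n\ge3$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive universal constants whose values may change, and $c_\phi,C_\phi$ may also depend on the features.

### 2.1 RLHF under Single-Policy Coverage

There are $S$ prompts and $K$ responses, also called arms. Each of $n$ independent samples consists of a prompt $s\sim\rho$, two independent responses $a,a'\sim\pi_0(\cdot\mid s)$, and a label $y\sim\mathsf{Ber}(\mathbb P(a\succ a'\mid s))$. We assume $\mathbb P(a\succ a'\mid s)+\mathbb P(a'\succ a\mid s)=1$. Given a reward estimate $\hat r$, KL-regularized policy learning returns

$$\pi_\lambda(a\mid s)\propto\pi_0(a\mid s)\,e^{\lambda\hat r(s,a)}.$$

The win rate of a policy is $W(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi,\,a'\sim\pi_0}\,\mathbb P(a\succ a'\mid s)$.

A *Bradley–Terry–Luce (BTL) instance* has $\mathbb P(a\succ a'\mid s)=\sigma(r^\star(s,a)-r^\star(s,a'))$, with $r^\star$ taking values in $[0,1]$. Let $\pi^\star$ play an optimal arm $a^\star(s)$ at each prompt, and define

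$$C^\star=\max_s\frac1{\pi_0(a^\star(s)\mid s)},\qquad \mathsf{SubOpt}(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi}\big[r^\star(s,a^\star(s))-r^\star(s,a)\big].$$

The other arms may be arbitrarily rare. Since $\sigma'>1/6$ on $[-1,1]$,

$$\mathsf{SubOpt}(\pi)\le6\,\big(W(\pi^\star)-W(\pi)\big).\tag{1}$$

### 2.2 The Limit of Iterative Data Smoothing

We use the model $r_\theta(s,a)=\langle\theta_s,\phi(a)\rangle$, with one parameter block per prompt. The features $\phi(1),\dots,\phi(K)$ are affinely independent, so every reward is representable up to a constant per prompt. Let $R$ be their diameter. The tabular model has $\phi(a)=e_a$ and $R^2=2$.

Let $x_i$ equal $\phi(a_i)-\phi(a_i')$ in block $s_i$ and zero elsewhere. Starting from $\theta_0=0$ and $y_{i,0}=y_i$, IDS iterates

$$\theta_{t+1}=\theta_t+\frac\alpha n\sum_i\big(y_{i,t}-\sigma(\langle\theta_t,x_i\rangle)\big)x_i,\qquad y_{i,t+1}=(1-\beta)y_{i,t}+\beta\,\sigma(\langle\theta_{t+1},x_i\rangle).$$

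Throughout, $0<\alpha\le4/R^2$ and $0<\beta<1$. Setting $\beta=0$ instead gives plain gradient descent. Write $\ell(\theta)$ for the cross-entropy summed over the original labels, and put

$$\gamma=\frac{\alpha}{n\beta},\qquad \sigma_\beta=(1-\beta)\sigma+\frac\beta2 .$$

**Lemma 2.1.** *IDS converges to the unique solution of*

$$\hat\theta=\gamma\sum_{i=1}^n\big(y_i-\sigma_\beta(\langle\hat\theta,x_i\rangle)\big)x_i.\tag{2}$$

*Deleting one term of the sum moves the solution by at most $\gamma R$. Moreover, $\|\hat\theta-\bar\theta\|\le2/R$, where $\bar\theta$ minimizes $\ell(\theta)+\|\theta\|^2/(2(1-\beta)\gamma)$.*

See Appendix A for the proof. The reduced dynamics studied by Zhu et al. (2024) have only the constant reward as a stationary point. That reduction describes the won and lost comparisons of a pair by a single label variable. Lemma 2.1 concerns their Algorithm 1 itself, which keeps one label per sample.

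We write $\hat r=r_{\hat\theta}$. The *proxy win rate* $\hat W(\pi)$ is defined like $W(\pi)$, with $\sigma_\beta(\hat r(s,a)-\hat r(s,a'))$ in place of the true preference. Using $\sigma$ here would change it by at most $\beta/2$.

### 2.3 Non-obtuse Reward Models

Let $g_a$ be the gradient of the $a$-th barycentric coordinate of the feature simplex. It is the vector in the span of the feature differences that satisfies

$$\langle g_a,\phi(b)-\phi(b')\rangle=\mathbb 1(a=b)-\mathbb 1(a=b').$$

Set $\Lambda_{ab}=\langle g_a,g_b\rangle$. The rows of $\Lambda$ sum to zero. For a function $f(s,a)$, the shortest parameter that represents $f$ up to a constant per prompt has blocks $\sum_af(s,a)g_a$. Its squared norm is $\|f\|_\Lambda^2=\sum_sf_s^\top\Lambda f_s$, where $f_s=f(s,\cdot)$.

**Definition 2.2.** The model is *non-obtuse* if $\Lambda_{ab}\le0$ for all $a\ne b$, and *obtuse* otherwise.

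The $g_a$ are inward normals of the facets, so the condition says that no dihedral angle exceeds $90^\circ$. Equivalently, $\Lambda$ is a graph Laplacian. Two examples are:

- **Tabular models.** Here $\Lambda=I-\mathbf 1\mathbf 1^\top/K$.
- **Prefix-additive models.** Responses are strings, each nonempty prefix has a parameter, and the reward is the sum over prefixes. Then $f^\top\Lambda f$ is the least Dirichlet energy of an extension of $f$ to the prefix tree. Hence $\Lambda$ is a Schur complement of the tree Laplacian, which is again a Laplacian.

## 3 Methods: KL-Regularized and Self-Tuned IDS

### 3.1 IDS with a KL-Regularized Policy

We first show that the true win rate keeps pace with the proxy. The proof is in Appendix B.

**Theorem 3.1 (Implicit pessimism).** *For a non-obtuse model, arbitrary preferences and every $\lambda>0$,*

$$\mathbb E\,W(\pi_\lambda)\ \ge\ \mathbb E\,\hat W(\pi_\lambda)-(4\lambda+1)\gamma R^2 .$$

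The error term involves neither the number of arms nor any coverage coefficient. The reason is that the training residuals, summed by arm, equal $\Lambda\hat r/\gamma$. When $\Lambda$ is a Laplacian, this vector has a nonnegative inner product with every increasing function of $\hat r$, including $\pi_\lambda/\pi_0$.

It remains to control how much the model underrates a fixed comparator. This is done in Appendix C.

**Theorem 3.2 (Single-policy guarantee).** *Let the model be non-obtuse, and let $\pi=f\pi_0$ be a policy with $0\le f\le C_\pi$. Then*

$$W(\pi)-\mathbb E\,W(\pi_\lambda)\le(4\lambda+1)\gamma R^2+\frac{\log(eC_\pi)}{4\lambda}+\frac{B}{2n\gamma},$$

*where one may take*

1. *$B=\|f\|_\Lambda\big(\sqrt{2n\gamma}+2/R\big)$ for arbitrary preferences;*
2. *$B=\|f\|_\Lambda\big(\|r^\star\|_\Lambda+\sqrt{2n}\,\gamma R+2/R\big)$ for a BTL instance;*
3. *$B=C(1+\sqrt\gamma\log n)\sum_{s,a}f(s,a)$ for a tabular BTL instance with $\gamma\le1$.*

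Taking $\pi=\pi^\star$ in parts 2 and 3 and using (1) gives the following.

**Corollary 3.3.** *Fix a non-obtuse model and bounds on $S$ and $C^\star$. With $\gamma=n^{-2/3}$ and $\lambda=n^{1/3}$, we have $\mathbb E\,\mathsf{SubOpt}(\pi_\lambda)=O(n^{-1/3})$ uniformly over BTL instances.*

*In the tabular model, suppose $\epsilon=(SC^\star/n)^{1/3}\le1$, and take $\gamma=\epsilon^2$ and $\lambda=1/\epsilon$. Then, for every $K$,*

$$\mathbb E\,\mathsf{SubOpt}(\pi_\lambda)\le C\Big(\frac{SC^\star}{n}\Big)^{1/3}\log n .$$

**Remark 3.4.** Part 1 allows cyclic and deterministic preferences. With $\gamma=n^{-1/2}$ and $\lambda=n^{1/4}$, it bounds the gap in win rate by $O(n^{-1/4})$. The proofs use IDS only through Lemma 2.1, so the same guarantees hold for the ridge-penalized MLE.

### 3.2 Self-Tuned IDS

Consider the tabular model with one prompt. Appendix D shows that the top arm of IDS maximizes an empirical score minus $\kappa/N_a$. Here $N_a$ counts the appearances of arm $a$, and $\kappa=\max_a\hat r(a)/\gamma$. The strength $\kappa$ of this penalty depends on the data, but it can be read from the trained model. This suggests the following rule, in which $C_0$ is a sufficiently large universal constant.

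**Algorithm 1 (Self-tuned IDS).**

1. For $\gamma\in(0,1]$, let $\hat r_\gamma$ be the limit of IDS with $\alpha=\gamma$ and $\beta=1/n$. Let $\hat a_\gamma$ be a maximizer and set $\kappa_\gamma=\hat r_\gamma(\hat a_\gamma)/\gamma$.
2. Let $V_\gamma$ be the proxy win rate of $\hat a_\gamma$. Set $Q_\gamma=V_\gamma-C_0(\gamma+1/\kappa_\gamma)\log^2n$, with $Q_\gamma=-\infty$ if $\kappa_\gamma=0$.
3. Maximize $Q_\gamma$ to within $1/n$. Return $\hat a_\gamma$ if $Q_\gamma>1/2$, and return $\pi_0$ otherwise.

**Theorem 3.5.** *For every $K$ and every one-prompt BTL instance, the output $\hat\pi$ satisfies*

$$\mathbb E\,\mathsf{SubOpt}(\hat\pi)\le C\sqrt{C^\star/n}\,\log n .$$

The algorithm does not use $C^\star$. For $2\le C^\star\le n$, the rate is optimal up to the logarithm by the usual two-point argument: two arms of mass $1/C^\star$ whose rewards differ by $c\sqrt{C^\star/n}$ cannot be ordered reliably.

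## 4 Lower Bounds

### 4.1 Parameters Fixed in Advance

The exponent in Corollary 3.3 cannot be improved. The proof is in Appendix E.

**Theorem 4.1.** *For all large $n$ and all deterministic $\alpha,\beta,\lambda$, there is a tabular BTL instance with one prompt, at most three arms and $C^\star\le4$ on which IDS has $\mathbb E\,\mathsf{SubOpt}(\pi_\lambda)\ge c\,n^{-1/3}/\log n$.*

A small $\gamma$ favors a frequent arm over a slightly better one. A large $\gamma$ lets a lucky rare arm take the lead. A small $\lambda$ leaves mass on both good and bad arms.

### 4.2 Obtuse Reward Models

The angle condition is necessary for each individual feature map. The proof is in Appendix F.

**Theorem 4.2.** *Fix any obtuse model. For all large $n$, there is a BTL instance with two prompts and $C^\star\le3K$ on which, with probability $1-o(1)$, IDS satisfies*

$$\inf_{\alpha,\beta,\lambda}\mathsf{SubOpt}(\pi_\lambda)\ge\frac{c_\phi}{\log n}.$$

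Together with Corollary 3.3, this proves the equivalence stated in the abstract. Accuracy $\epsilon$ costs $O(\epsilon^{-3})$ comparisons for a non-obtuse model and $\exp(\Omega(1/\epsilon))$ for every other model.

### 4.3 Early Stopping

Let $r_t$ be the $t$-th iterate of plain gradient descent from zero in the tabular model, and let $\pi_{t,\lambda}\propto\pi_0e^{\lambda r_t}$.

**Theorem 4.3.** *For all large $n$, there is a BTL instance with two prompts, $K\le\log_2n$ and $C^\star\le4$ on which, with probability at least $c$,*

$$\inf_{0<\alpha\le2,\ t\ge0,\ \lambda\ge0}\mathsf{SubOpt}(\pi_{t,\lambda})\ge\frac{c}{\log^6n}.$$

IDS achieves $O(n^{-1/3}\log n)$ on the same instance. Because the infimum is taken after seeing the data, the theorem covers every validation rule.

The proof, in Appendix G, rests on an overshoot. Gradient descent preserves the sum of the rewards, so frequent arms drift down while rare, nearly optimal arms climb. An arm of intermediate frequency follows this drift with a lag and ends up above the optimal arm. With a geometric tail of frequencies, some arm is in this position at every time after an initial phase. The second prompt covers that initial phase.

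## 5 Conclusions

For linear reward models that can represent every reward, IDS provides a polynomial single-policy guarantee exactly when the feature simplex is non-obtuse. In the tabular model, it needs exponentially fewer comparisons than early stopping in the worst case. Our results assume full-batch updates, separate parameters for each prompt, and responses drawn independently from the reference policy. They do not cover networks that learn their features, and we have not optimized the power of the logarithm in Theorem 4.3.

## A Proof of Lemma 2.1

Let $U(\theta)=\sum_i(y_i-\sigma_\beta(\langle\theta,x_i\rangle))x_i$ and $p_{i,t}=\sigma(\langle\theta_t,x_i\rangle)$. The label update gives

$$y_{i,t+1}-p_{i,t+1}=(1-\beta)\big[(y_{i,t}-p_{i,t})-(p_{i,t+1}-p_{i,t})\big].$$

Multiplying by $\alpha x_i/n$ and summing shows that $\theta_{t+1}-(1-\beta)\theta_t-\frac\alpha nU(\theta_t)$ does not depend on $t$. It vanishes at $t=0$. So IDS iterates the map $\theta\mapsto(1-\beta)\theta+\frac\alpha nU(\theta)$. The Jacobian of this map is symmetric with spectrum in $[0,1-\beta]$, which proves convergence to the unique solution of (2).

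The map $\theta\mapsto\theta-\gamma U(\theta)$ is the gradient of a $1$-strongly convex function, also after a term is deleted. At $\hat\theta$ the modified map has norm at most $\gamma R$, which proves the second claim. Finally, (2) can be written as

$$\hat\theta+(1-\beta)\gamma\nabla\ell(\hat\theta)=\frac\alpha n\sum_i\big(y_i-\tfrac12\big)x_i .$$

The right side has norm at most $\alpha R/2\le2/R$, and strong convexity gives the third claim. ∎

## B Proof of Theorem 3.1

**Lemma B.1.** *Let $f_\theta\pi_0$ be a policy for each $\theta$, with $f_\theta\ge0$. Suppose that $|f_\theta-f_{\theta'}|\le\eta f_{\theta'}$ whenever $\|\theta-\theta'\|\le\gamma R$. Then, with $f=f_{\hat\theta}$,*

$$\Big|\mathbb E\big[W(f\pi_0)-\hat W(f\pi_0)\big]-\frac1{2n\gamma}\mathbb E\sum_sf_s^\top\Lambda\hat r_s\Big|\le2\eta+\frac{\gamma R^2}2 .$$

*Proof.* For a sample $z=(s,a,a',y)$, define

$$G(\theta,z)=\tfrac12\big(f_\theta(s,a)-f_\theta(s,a')\big)\big(y-\sigma_\beta(r_\theta(s,a)-r_\theta(s,a'))\big).$$

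The swap $(a,a',y)\mapsto(a',a,1-y)$ preserves the law of $z$ and negates the last factor. Hence $\mathbb E_zG(\hat\theta,z)=W(f\pi_0)-\hat W(f\pi_0)$ for a fresh sample $z$. Taking the inner product of (2) with the vector whose blocks are $\sum_af(s,a)g_a$ gives

$$\sum_sf_s^\top\Lambda\hat r_s=2\gamma\sum_iG(\hat\theta,z_i).$$

Let $\theta'$ solve (2) with term $i$ deleted. By Lemma 2.1, for every $z$,

$$|G(\hat\theta,z)-G(\theta',z)|\le\tfrac12\big(f_{\theta'}(s,a)+f_{\theta'}(s,a')\big)\big(\eta+\gamma R^2/4\big).$$

Both $z_i$ and a fresh $z$ are independent of $\theta'$. In either case the right side has mean $\eta+\gamma R^2/4$. Since $\mathbb E\,G(\theta',z_i)=\mathbb E\,G(\theta',z)$, the lemma follows. ∎

The theorem is trivial if $\lambda\gamma R^2>1$. Otherwise, take

$$f_\theta(s,a)=\Big(\sum_b\pi_0(b\mid s)\,e^{\lambda(r_\theta(s,b)-r_\theta(s,a))}\Big)^{-1}.$$

Then $f\pi_0=\pi_\lambda$, and the lemma applies with $\eta=e^{\lambda\gamma R^2}-1\le2\lambda\gamma R^2$. Because $f_s$ is an increasing function of $\hat r_s$,

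$$f_s^\top\Lambda\hat r_s=\sum_{a<b}(-\Lambda_{ab})\big(f(s,a)-f(s,b)\big)\big(\hat r(s,a)-\hat r(s,b)\big)\ge0 .$$

Therefore

$$\mathbb E\big[\hat W(\pi_\lambda)-W(\pi_\lambda)\big]\le(4\lambda+\tfrac12)\gamma R^2,\tag{3}$$

which proves the theorem. ∎

## C Proof of Theorem 3.2

The tabular case needs a bound on the fitted rewards that does not depend on $K$. We obtain it by a truncation argument in the style of Stampacchia.

**Lemma C.1.** *For a tabular BTL instance and $\gamma\le1$, we have $\max\hat r\le C(1+\sqrt\gamma\log n)$ with probability at least $1-1/n$. The same bound holds in expectation.*

*Proof.* By Lemma 2.1 it suffices to bound the ridge solution $\bar r=\bar\theta$. Its stationarity equation shows that it vanishes outside the at most $2n$ observed pairs $(s,a)$. It also gives $\|\bar r\|_\infty\le n$ and $\|\bar r\|_1\le2n$.

Condition on the prompts and responses. For fixed $h$, the likelihood ratio $\exp(\ell(r^\star)-\ell(r^\star+h))$ has mean one. At most $(2n^3)^k$ vectors are supported on exactly $k$ observed pairs with nonzero entries in $\{1/n,2/n,\dots,n\}$. Apply Markov's inequality at level $(4n^4)^k$ to each of them. The total failure probability is at most $\sum_{k\ge1}(2n)^{-k}\le1/n$.

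Rounding the positive entries of $h$ up to this grid changes $\ell$ by at most one. So outside the failure event, every $h$ supported on observed pairs with entries in $[0,n]$ satisfies

$$\ell(r^\star)-\ell(r^\star+h)\le J\,|\mathrm{supp}\,h|,\qquad J=1+\log(4n^4).$$

For $x\ge0$, let $h_x=(\bar r-r^\star-x)_+$ and $\Psi(x)=\|h_x\|_1$. Each term of $\ell$ is a convex function of a difference of coordinates. Thus $\ell$ is submodular and invariant under constant shifts. Applying submodularity to $\bar r$ and $r^\star+x$ gives

$$\ell(\bar r-h_x)-\ell(\bar r)\le\ell(r^\star)-\ell(r^\star+h_x).$$

By optimality of $\bar r$, the left side is at least $(\|\bar r\|^2-\|\bar r-h_x\|^2)/(2\gamma)\ge x\Psi(x)/\gamma$. Since $\Psi'=-|\mathrm{supp}\,h_x|$ almost everywhere, we obtain $x\Psi\le-\gamma J\Psi'$. Hence $\Psi(x)\le2n\,e^{-x^2/(2\gamma J)}$.

At $x=\sqrt{2\gamma J\log(2n)}$ this gives $\max\bar r\le x+2$. The failure event contributes at most one to the expectation. ∎

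We now prove the theorem. Fix a prompt, and draw $a\sim\pi$ and $b\sim\pi_\lambda$ independently. By Markov's inequality,

$$\mathbb P\big(\hat r(s,a)-\hat r(s,b)\ge x\big)\le e^{-\lambda x}\,\mathbb E_\pi e^{\lambda\hat r}\,\mathbb E_{\pi_\lambda}e^{-\lambda\hat r}\le C_\pi e^{-\lambda x}.$$

The proxy win rate of an arm is an increasing, $\frac14$-Lipschitz function of its fitted reward. Integrating over $x\ge0$ gives $\hat W(\pi)-\hat W(\pi_\lambda)\le\log(eC_\pi)/(4\lambda)$.

Combine this with (3), and with Lemma B.1 for the fixed function $f$ and $\eta=0$. The claimed inequality follows for any $B\ge\mathbb E\sum_sf_s^\top\Lambda\hat r_s$. By Cauchy–Schwarz and Lemma 2.1, this expectation is at most $\|f\|_\Lambda(\mathbb E\|\bar\theta\|+2/R)$.

*Part 1.* Comparing $\bar\theta$ with zero gives $\|\bar\theta\|^2\le2n\gamma\log2$.

*Part 2.* Let $\theta^\star$ be the shortest parameter representing $r^\star$. Deleting sample $i$ moves $\bar\theta$ by at most $\gamma R$, so it changes the $i$-th loss by at most $\gamma R^2$. After deletion, the expected $i$-th loss is at least that of $\theta^\star$. Thus $\mathbb E[\ell(\theta^\star)-\ell(\bar\theta)]\le n\gamma R^2$. Comparing $\bar\theta$ with $\theta^\star$ gives $\mathbb E\|\bar\theta\|^2\le\|r^\star\|_\Lambda^2+2n\gamma^2R^2$.

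*Part 3.* By (2), each $\hat r_s$ sums to zero, so $\Lambda\hat r_s=\hat r_s$. Now use $f\ge0$ and Lemma C.1. ∎

## D Proof of Theorem 3.5

We use the following theorem of Bousquet et al. (2020). Suppose a loss takes values in $[0,2]$. Suppose also that replacing one of $N$ i.i.d. training samples changes the loss of the output at every test point by at most $\gamma$. Then, for $\delta\le1/e$, with probability at least $1-\delta$ the empirical and population risks differ by at most

$$C\Big(\gamma\log(eN)\log(1/\delta)+\sqrt{\log(1/\delta)/N}\Big).$$

**The implicit penalty.** Put $L=\log n$ and $M=\max\hat r_\gamma\ge0$. An *appearance* of $a$ is a position, first or second, that $a$ occupies in a sample. It has an opponent $b$ and an outcome $w$, equal to $y_i$ or $1-y_i$ respectively. For an arm with $N_a\ge1$ appearances, let $Z_a$ be the average of $w-\sigma_\beta(M-\hat r_\gamma(b))$ over them.

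Equation (2) says that $\hat r_\gamma(a)/\gamma$ is the sum of $w-\sigma_\beta(\hat r_\gamma(a)-\hat r_\gamma(b))$ over the same appearances. Since $\hat r_\gamma(a)\le M$,

$$Z_a\le\kappa_\gamma/N_a,\qquad\text{with equality for }a=\hat a_\gamma.\tag{4}$$

**Concentration.** Fix $\gamma$, an arm $a$ and a position. Condition on the set of indices at which $a$ occupies that position, and on all other samples. The remaining samples are i.i.d. The loss $1+w-\sigma_\beta(M-\hat r_\gamma(b))$ has population risk $1+W(a)-V_\gamma$. Replacing a sample changes each reward difference by at most $4\gamma$, so it changes this loss by at most $\gamma$.

Apply the cited theorem with $\delta=n^{-4}$. There are at most $2n$ nonempty index sets, so their probabilities of being nonempty sum to at most $2n$. A union bound over arms, positions and $\gamma\in\{j/n^2:1\le j\le n^2\}$ therefore shows that, with probability at least $1-2/n$,

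$$|Z_a-W(a)+V_\gamma|\le C_1\big(\sqrt{L/N_a}+\gamma L^2\big)\quad\text{whenever }N_a\ge1.\tag{5}$$

The strong convexity used in Appendix A gives $\|\hat r_\gamma-\hat r_{\gamma'}\|\le\sqrt2\,n|\gamma-\gamma'|$. After enlarging $C_1$, (5) therefore holds for all $\gamma\in(0,1]$.

**The score $Q_\gamma$ is a lower bound.** If $\kappa_\gamma>0$, then $N=N_{\hat a_\gamma}\ge1$. By (4) and (5),

$$W(\hat a_\gamma)\ge V_\gamma+\frac{\kappa_\gamma}N-C_1\sqrt{\frac LN}-C_1\gamma L^2\ge V_\gamma-\frac{C_1^2L}{4\kappa_\gamma}-C_1\gamma L^2\ge Q_\gamma,$$

provided $C_0\ge C_1+C_1^2$. As $W(\pi_0)=1/2$, it follows that $W(\hat\pi)\ge\max(1/2,\sup_\gamma Q_\gamma)-1/n$.

**Some score is large.** Let $\epsilon=L\sqrt{C^\star/n}$. We may assume $\epsilon\le1/2$. Set $\gamma_0=\epsilon/L^2$ and $\kappa_0=C_2/\gamma_0$, with $C_2$ a large constant. By a Chernoff bound and Lemma C.1, with probability at least $1-2/n$ we have $N_{a^\star}\ge n/C^\star$ and $\kappa_{\gamma_0}\le\kappa_0$.

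For any $\gamma\le\gamma_0$ with $\kappa_\gamma\le\kappa_0$, (4) and (5) give

$$V_\gamma\ge W(a^\star)-\kappa_0C^\star/n-2C_1\epsilon\ge W(a^\star)-C\epsilon .$$

If $\kappa_\gamma=\kappa_0$ for some $\gamma\le\gamma_0$, then $Q_\gamma\ge W(a^\star)-C\epsilon$. Otherwise, continuity gives $\kappa_\gamma<\kappa_0$ on all of $(0,\gamma_0]$. In that case we let $\gamma\to0$, so that $V_\gamma\to1/2$, and obtain $1/2\ge W(a^\star)-C\epsilon$.

In both cases $W(\hat\pi)\ge W(a^\star)-C\epsilon$. The failure probability is at most $4/n$, and (1) completes the proof. ∎

## E Proof of Theorem 4.1

Write $\tau=n\gamma=\alpha/\beta$. Since $\beta\le4/(R^2\tau)$,

$$1/\tau+(1-\beta)\ge c_\phi(1+1/\tau).\tag{6}$$

Suppose a prompt has only two arms, at feature distance $d$. Let them be compared with each other $N$ times, and let $D$ be the wins minus the losses of one of them. By (2), its fitted lead $x$ solves

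$$\frac{x}{\gamma d^2}+(1-\beta)N\big(\sigma(x)-\tfrac12\big)=\frac D2.\tag{7}$$

**Lemma E.1.** *Suppose that, on a prompt of probability at least $1/2$, $\pi_0$ is uniform on two arms with reward gap $\delta$. Let $\delta\to0$ and $\delta\sqrt n\to\infty$. With probability $1-o(1)$, all $\alpha,\beta,\lambda$ with $\lambda\delta\min(1,\tau)\le3$ have $\mathsf{SubOpt}(\pi_\lambda)\ge c_\phi\delta$.*

*Proof.* With probability $1-o(1)$, we have $N\ge n/5$ and $|D|\le n\delta$. Then (6) and (7) give $\min(|x|,1)\le C_\phi\delta\min(1,\tau)$. Hence $\lambda|x|\le3C_\phi$ for large $n$, and the worse arm keeps constant probability. ∎

Let $\epsilon=c_0n^{-1/3}$, with $c_0$ a small constant. There are three cases.

**Case 1: $\lambda\le3\log n/\epsilon$.** Apply Lemma E.1 with $\delta=\epsilon/\log n$.

**Case 2: $\gamma\le\epsilon^2$.** Take $\pi_0=(\frac14,\frac14,\frac12)$ and $r^\star=(0,1,1-\epsilon)$. With probability $1-o(1)$, all empirical frequencies are within $o(\epsilon)$ of their means. Then (2) gives

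$$F_a:=\frac{\hat r(a)}{2\tau\pi_0(a)}+\hat W(a)=W(a)+o(\epsilon).$$

Thus $F_2-F_1\ge1/6$, which implies $\hat r(2)-\hat r(1)\ge c\min(1,\tau)$.

Suppose that $\hat r(2)\ge\hat r(3)$. The rewards sum to zero, so $\hat r(2)\ge c\min(1,\tau)$. It follows that

$$F_2-F_3\ge\hat r(2)/\tau\ge c\min(1,\epsilon/c_0^3).$$

For small $c_0$ and large $n$, this contradicts $F_2-F_3\le\epsilon$. So $\hat r(3)>\hat r(2)$, and $\mathsf{SubOpt}(\pi_\lambda)\ge\epsilon/2$.

**Case 3: $\gamma>\epsilon^2$ and $\lambda>3\log n/\epsilon$.** Take two arms with gap $\epsilon$, and give the worse one mass $q=1/(n\epsilon^2)$. Its net win count $D$ has mean asymptotic to $-1/\epsilon$ and variance asymptotic to $2/\epsilon^2$. By the central limit theorem, $D\ge1/\epsilon$ and $N\le4/\epsilon^2$ hold together with probability at least $c$.

On this event, (7) and $\sigma(x)-\frac12\le x/4$ give $x\ge\epsilon/3$. Then $qe^{\lambda x}\ge qn\ge1$, so $\mathsf{SubOpt}(\pi_\lambda)\ge\epsilon/2$. ∎

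## F Proof of Theorem 4.2

**Geometry.** In any simplex, the projection of vertex $a$ onto the affine hull of the other vertices is $\phi(a)-g_a/\|g_a\|^2$. Its barycentric coordinates are $-\Lambda_{ab}/\Lambda_{aa}$ for $b\ne a$. So a simplex is non-obtuse exactly when all these coordinates are nonnegative.

Choose a minimal set of arms that forms an obtuse simplex. It has at least three elements. Write it as $\{a,b\}\cup O$, where the projection of $\phi(a)$ has a negative coordinate on $b$. By minimality, $\{b\}\cup O$ is non-obtuse. Hence the projection of $\phi(b)$ onto the affine hull of $\phi(O)$ is $\sum_{j\in O}q_j\phi(j)$ for a probability vector $q$.

Let $v=\sum_jq_j\phi(j)-\phi(b)$. For every $j\in O$,

$$\langle v,\phi(j)-\phi(b)\rangle=\|v\|^2,\qquad\langle v,\phi(a)-\phi(j)\rangle>0.\tag{8}$$

The second relation follows on replacing $\phi(a)$ by its projection, whose coordinate on $b$ is negative.

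**The first prompt.** Give each prompt probability $1/2$. On the first, let the arms of $O$ have reward one and all other arms have reward zero. Let $\nu(b)=1/2$ and $\nu(j)=q_j/2$ for $j\in O$. The reference policy plays $a$ with probability $n^{-2}$, and otherwise samples from $\nu$. Some optimal arm has mass at least $1/(3K)$.

With probability $1-o(1)$, arm $a$ is never sampled on this prompt and the empirical frequencies are within $o(1)$ of their means. We work on this event. The first block $\hat\theta_1$ lies in $E=\mathrm{span}\{\phi(j)-\phi(b):q_j>0\}$. After dividing (2) by $\tau$, it is the zero of the gradient of a convex function on $E$. Uniformly in $\theta,\alpha,\beta$, that gradient is within $o(1)$ of

$$F(\theta)=\theta/\tau-\tfrac12\,\mathbb E_{\nu\otimes\nu}\big[(y-\sigma_\beta(\langle\theta,x\rangle))\,x\big],$$

where $x$ denotes the feature difference of the sampled pair.

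By (8), $F$ vanishes at $\theta^\circ=uv/\|v\|^2$, where $u>0$ solves

$$\frac{4u}{\tau\|v\|^2}+(1-\beta)\big(\sigma(u)-\tfrac12\big)=\sigma(1)-\tfrac12 .$$

This gives $u\ge c_\phi\min(1,\tau)$. Also $u\le2$. For $\beta\le1/4$ this follows from the second term on the left. For $\beta>1/4$ it follows from the first, since then $\tau\le16/R^2$.

By (6), $F$ is strongly monotone with modulus $c_\phi(1+1/\tau)$ on the unit ball of $E$ around $\theta^\circ$. The empirical gradient therefore points outward on a sphere of radius $o(1)\min(1,\tau)$ around $\theta^\circ$, and $\hat\theta_1$ lies inside that sphere. By (8), there is $c_1>0$, depending only on the features, such that

$$\hat r(1,a)-\hat r(1,j)\ge c_1\min(1,\tau)\qquad\text{for all }j\in O\text{ and all }\alpha,\beta .$$

**The second prompt.** Use the prompt of Lemma E.1 with $\delta=c_1/\log n$. If $\lambda\delta\min(1,\tau)\le3$, the lemma gives the result. Otherwise, $e^{\lambda(\hat r(1,a)-\hat r(1,j))}\ge n^3$ for all $j\in O$. Then $\pi_\lambda(a\mid1)\ge\pi_\lambda(O\mid1)$, so $\mathsf{SubOpt}(\pi_\lambda)\ge1/4$. ∎

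## G Proof of Theorem 4.3

**Construction.** Let $K$ be the largest integer with $2^KK^{17/2}\le n$. Put $\Delta=K^{-2}$ and $\eta=K^{-17/4}$. Let $A$ be the power of two in $[6\log K,12\log K)$.

The first prompt has probability $0.9$ and response distribution $\nu_k\propto2^{-k}$ for $1\le k\le K$. The second has probability $0.1$ and response distribution $(\frac14,\frac14,\frac12)$. On both prompts, arm 1 has reward $0$, arm 2 has reward $\Delta$, and every other arm has reward $\Delta-\Delta^3$. Thus $C^\star\le4$.

**Step 1: linearization.** Fix a prompt $s$ whose distribution $\nu$ is supported on $d$ arms. Put $m=2n\rho(s)$, $h=\alpha\rho(s)/2\le1$ and $T=ht$. For $a\ne b$, let $n(a,b)$ count the comparisons between them, so that its mean is $m\nu_a\nu_b$. Let $D_a$ be the wins minus the losses of $a$. Define

$$z_a=\frac{2D_a}{m\nu_a},\qquad\zeta=\max_a\sum_{b\ne a}\Big|\frac{n(a,b)}{m\nu_a}-\nu_b\Big|,\qquad H=\mathrm{diag}(\nu)-\nu\nu^\top,\qquad P=I-hH .$$

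The function $\chi(x)=4\sigma(x)-2$ satisfies $|\chi(x)|\le|x|$ and $|\chi(x)-x|\le|x|^3/12$. Therefore the vector

$$\xi_a(r)=\sum_{b\ne a}\Big[\nu_b\big(r(a)-r(b)\big)-\frac{n(a,b)}{m\nu_a}\chi\big(r(a)-r(b)\big)\Big]$$

has $\|\xi(r)\|_\infty\le\|r\|_\infty^3+2\zeta\|r\|_\infty$. By antisymmetry, $\langle\nu,z\rangle=\langle\nu,\xi(r)\rangle=0$. Gradient descent is thus exactly $r_{t+1}=r_t+hH(z-r_t+\xi(r_t))$, which unrolls to

$$r_t=(I-P^t)z+\sum_{u<t}hHP^u\,\xi(r_{t-1-u}).$$

The spectrum of $H$ lies in $[0,1]$. Bounding each term by $h$, or summing a geometric series for each eigenvalue, gives $\sum_{u<t}\|hHP^u\|\le\min(d,T)$.

Write $z=\Delta(\nu_1\mathbf 1-e_1)+w$. Since $\mathbb Ez_a=\sum_b\nu_b\chi(r^\star(a)-r^\star(b))$, each entry of $\mathbb Ew$ is $O(\Delta^3)$. Suppose that $\|w\|\le\Delta$ and $d^{3/2}(\Delta^2+\zeta)=o(1)$. Induction on $t$ then gives $\|r_t\|\le3\Delta$ and

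$$\big\|r_t-(I-P^t)(w-\Delta e_1)\big\|\le C\sqrt d\,\min(d,T)\,(\Delta^3+\zeta\Delta).\tag{9}$$

**Step 2: the event.** On the first prompt, $m\nu_K\asymp\eta^{-2}$ and $\mathrm{Var}(z_a)\le4/(m\nu_a)$. Hence $\mathbb E\|w\|\le C\eta$. Similarly, $\mathbb E\zeta\le\sum_{a,b}\sqrt{\nu_b/(m\nu_a)}\le C\eta$. With probability $1-o(1)$, both $\|w\|$ and $\zeta$ are therefore at most $\eta\log K$. The right side of (9) is then $O(K^{-9/2})$. On the second prompt, both quantities are $O(\Delta^3)$ with probability $1-o(1)$.

Let $k_0=K-\log_2A$. On the first prompt, $w_{k_0}$ has standard deviation of order $\eta/\sqrt A$. Its mean is of smaller order, as is $w_2$ in probability. By the central limit theorem,

$$w_{k_0}-w_2\ge\eta/\sqrt A\tag{10}$$

with probability at least $c$. We work on the intersection of these events, which does not depend on $\alpha$, $t$ or $\lambda$.

**Step 3: the spectrum on the first prompt.** For each $j<K$, the equation $\sum_a\nu_a/(\nu_a-\mu)=0$ has one root $\mu_j\in(\nu_{j+1},\nu_j)$. The vector $\psi_j(a)=\nu_a/(\nu_a-\mu_j)$ has $\langle\nu,\psi_j\rangle=1$, so $H\psi_j=\mu_j\psi_j$. Together with $\mathbf 1$, these vectors form an orthogonal eigenbasis.

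At most one arm has $\mu_j/\nu_a\in(\frac34,\frac32)$. All other entries of $\psi_j$ are at most $4$ in absolute value. The entries sum to zero, so $\|\psi_j\|^2\le32K^2$.

For $k\ge3$, define

$$\Gamma_t(k)=(e_k-e_2)^\top P^te_1=\sum_{j<K}(1-h\mu_j)^t\,\frac{\psi_j(1)\,(\psi_j(k)-\psi_j(2))}{\|\psi_j\|^2}.$$

The terms with $j<k$ have $\mu_j>\nu_k$. By Cauchy–Schwarz, their sum is at least $-\sqrt2(1-h\nu_k)^t$. The terms with $j\ge k$ are positive, because $\psi_j(1)>1$ and

$$\psi_j(k)-\psi_j(2)=\frac{\mu_j(\nu_2-\nu_k)}{(\nu_k-\mu_j)(\nu_2-\mu_j)}\ge\frac{\mu_j}{2\nu_k}.$$

**Step 4: late checkpoints.** Suppose $T\ge8A$ on the first prompt. Let $k$ be the largest index in $[3,k_0]$ with $T\nu_k\ge A$. Set $j=k+\log_2A-1$, so that $\nu_k/A<\mu_j<2\nu_k/A$. Then

$$(1-h\nu_k)^t\le(1-h\mu_j)^te^{-T\nu_k/2}\le(1-h\mu_j)^tK^{-3}.$$

Keeping only the $j$-th positive term in Step 3 gives, for large $K$,

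$$\Gamma_t(k)\ge\frac{c\,(1-h\mu_j)^t}{K^2A}.$$

By (9),

$$r_t(k)-r_t(2)=w_k-w_2+\Delta\Gamma_t(k)-(e_k-e_2)^\top P^tw+O(K^{-9/2}).$$

Note that $\Delta/(K^2A)\gg\eta\log K$ and $\eta/\sqrt A\gg K^{-9/2}$. There are two cases.

- If $k<k_0$, then $T\nu_k<2A$. So $T\mu_j<4$ and $(1-h\mu_j)^t\ge e^{-8}$. The term $\Delta\Gamma_t(k)$ dominates all the others.
- If $k=k_0$, then $\mu_j$ is the smallest positive eigenvalue. Hence $|(e_k-e_2)^\top P^tw|\le\sqrt2(1-h\mu_j)^t\|w\|\le\Delta\Gamma_t(k)$, and (10) supplies the lead.

In both cases, for large $K$,

$$r_t(k)-r_t(2)\ge K^{-9/2}.\tag{11}$$

**Step 5: the second prompt.** Here $H$ has eigenvectors $(1,-1,0)$ and $(1,1,-2)$, with eigenvalues $1/4$ and $3/8$. Write $h'$ and $T'$ for the step and time on this prompt, so that $T'=T/9$. Then

$$(e_3-e_2)^\top P^te_1=\tfrac12\big[(1-h'/4)^t-(1-3h'/8)^t\big]\ge c\,e^{-T'/3}\min(1,T').$$

Using (9) and $\|I-P^t\|\le\min(1,T')$, we get

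$$r_t(3)-r_t(2)\ge\min(1,T')\,\big(c\Delta e^{-T'/3}-C\Delta^3\big).$$

This is always at least $-C\Delta^3$. It is nonnegative when $T<8A$, because then $e^{-T'/3}\ge K^{-32/9}\gg\Delta^2$.

**Conclusion.** If $T<8A$ or $\lambda\le K^6$, Step 5 gives $\pi_{t,\lambda}(3)\ge c\,\pi_{t,\lambda}(2)$ on the second prompt. Otherwise, (11) gives

$$\pi_{t,\lambda}(k)/\pi_{t,\lambda}(2)\ge2^{-K}e^{K^{3/2}}\ge1$$

on the first prompt. In either case the policy plays a suboptimal arm with constant probability. Every such arm loses at least $\Delta^3=K^{-6}$, and $K\le\log_2n$. ∎
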